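# The Price of Missing Demonstrations in Continuous-Time Approximate Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-assisted actor-critic controllers replace persistence of excitation by expert demonstrations whose data matrix has full rank. We determine the worst-case cost of weakening this condition. We consider control-affine plants with a known input map and an unknown drift that is measured along a single trajectory. The optimal value function is an exact linear combination of known basis functions, and all candidate value functions lie between $|x|^2$ and $\kappa|x|^2$. If the data matrix falls short of full rank by $k$, the minimax ratio of incurred to optimal cost is $\kappa^{(1/2+o(1))k^2}$ as $k\to\infty$, for every fixed $\kappa>1$. A hybrid controller with at most $k(k+3)/2$ jumps gives the upper bound. The lower bound applies to all causal controllers, including randomized ones. It uses smooth single-input plants with diagonal quadratic value functions, at least $k$ states, and no prescribed Lipschitz constant. It can hold even when the recorded states are sufficiently rich and only $k$ expert actions are withheld.

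## 1. Introduction

Approximate dynamic programming seeks the solution of a Hamilton-Jacobi-Bellman (HJB) equation while the plant is running. Since persistent excitation is hard to enforce in closed loop, concurrent-learning methods supplement real-time measurements with recorded data [1, 2], or with evaluations of a model [3]. Ochoa and Poveda [4] developed a momentum-based hybrid controller of this type. Its data are *demonstrations*, that is, samples of the plant under the optimal input. Their guarantees require the associated data matrix to be positive definite, so at least one demonstration is needed for each critic weight.

In this paper, we ask how far that requirement can be relaxed by any controller. Suppose that the demonstrations leave $k$ directions of the weight space undetermined, that the critic can represent the optimal value function exactly, and that all candidate value functions lie between $|x|^2$ and $\kappa|x|^2$. We establish two bounds:

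- A hybrid controller drives the state to zero exponentially, at a cost of essentially at most $\kappa^{k(k+3)/2}$ times the optimum.
- On a suitable family of plants, every controller has a worst-case expected cost of at least $k^{-2}\kappa^{k^2/2-O(k^{11/6})}$ times the optimum. This holds even if it knows the input map and measures the state and its derivative without error.

The exponent is therefore quadratic in the number of missing demonstrations, with leading constant $1/2$. Momentum, high gain and random probing cannot reduce it.

The closest lower bound known to us is due to Chen and Hazan [5]. They show that controlling an unknown discrete-time linear system with $n$ states costs $2^{\Omega(n)}$. Without demonstrations, our plants force a ratio of $2^{\Omega(n^2)}$, although their value functions have only $n$ unknown weights. The models differ: their system matrices are bounded, whereas our drifts are nonlinear with unrestricted Lipschitz constants. For nonlinear plants, Li et al. [6] give upper bounds that are exponential in the number of non-stabilizing candidate controllers, and ask how structure among the candidates could be exploited. We settle a noiseless continuous-time version of that question for candidates generated by a linear critic. Amortila et al. [7] bound the number of expert queries needed in episodic Markov decision processes with resets. There the resource is the number of samples, and the cost of successive mistakes does not compound along one trajectory.

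Our upper bound adapts known ideas. It switches upon falsification [8] and counts independent Bellman constraints, as in [7, 9, 10]. The main contribution is the matching lower bound. As in [11], we pass through an abstract game. We realize it by a smooth plant, choosing the dynamics to fit a given value function as in the converse HJB method [12]. Reed-Solomon codes [13] provide the sharp constant.

Sections 2 and 3 give the notation and the problem. Section 4 presents the controller, Section 5 the lower bounds, and Section 6 an example. The proofs are in the Appendices.

## 2. Preliminaries

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $\ell_1$ norm, and $e_i$ for the coordinate vectors. Smooth means $C^\infty$. We fix a smooth function $\zeta$ with compact support in $(0,1)$ and $\int\zeta^2=1$.

**Hybrid Dynamical Systems:** A hybrid system follows a differential equation on its flow set and a reset rule on its jump set [14]. We give priority to jumps, so a reset occurs at the first time the jump set is reached.

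## 3. Problem Statement

Consider the plant and cost

$$
\dot x=f(x)+g(x)u,\quad x(0)=x_0\neq0,\qquad J=\int_0^\infty \big(Q(x)+R(u)\big)\,dt, \tag{1}
$$

where $x\in\mathbb R^n$, the maps $f,g$ are locally Lipschitz, and $f(0)=0$. The costs are $Q(x)=x^\top\Pi_xx$ and $R(u)=u^\top\Pi_uu$, with $\Pi_x,\Pi_u\succ0$. Given a basis $\phi:\mathbb R^n\to\mathbb R^l$ with locally Lipschitz Jacobian, define the critic, the actor and the HJB residual by

$$
V_\theta=\theta^\top\phi,\qquad u_\theta=-\tfrac12\Pi_u^{-1}g^\top\nabla V_\theta,\qquad H_\theta=\nabla V_\theta^\top f+Q-R(u_\theta).
$$

Completing the square shows that, for any input,

$$
\tfrac{d}{dt}V_\theta(x)+Q(x)+R(u)=H_\theta(x)+R\big(u-u_\theta(x)\big). \tag{2}
$$

**Assumption 1.** A compact set $\Theta\subset\mathbb R^l$ and a number $\kappa>1$ are given, with $|x|^2\le V_\theta(x)\le\kappa|x|^2$ for all $x$ and all $\theta\in\Theta$. Some unknown $\theta^*\in\Theta$ satisfies $H_{\theta^*}\equiv0$. □

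A trajectory of finite cost approaches the origin along a sequence of times tending to infinity. Integrating (2) thus shows that $V^*=V_{\theta^*}$ is the optimal value function, that $u^*=u_{\theta^*}$ is optimal, and that every input satisfies

$$
J\ \ge\ \sup_{t\ge0}V^*(x(t)). \tag{3}
$$

A *demonstration* is a record $(\hat x_j,f(\hat x_j),u^*(\hat x_j))$. It gives the linear equation

$$
\psi_j^\top\theta^*=-Q(\hat x_j)-R(u^*(\hat x_j)),\qquad \psi_j=\frac{\partial\phi}{\partial x}(\hat x_j)\big(f(\hat x_j)+g(\hat x_j)u^*(\hat x_j)\big). \tag{4}
$$

The data matrix of [4] is $\Lambda=\sum_j\psi_j\psi_j^\top/(1+|\psi_j|^2)^2$. We call $k=l-\operatorname{rank}\Lambda$ the *deficiency* of the data. Sufficient richness in the sense of [4, Assumption 1] means $k=0$.

A *problem* consists of $g,\Pi_x,\Pi_u,\phi,\Theta,x_0$ and the records, all known to the designer. A drift is *compatible* if it satisfies Assumption 1 and reproduces the records. We consider only problems that have a compatible drift.

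**Definition 1.** A *deterministic controller* assigns a locally square-integrable input to each compatible drift, subject to causality: if $\tilde f$ agrees with $f$ at all states visited under $f$ during $[0,t]$, then the two inputs agree almost everywhere on $[0,t]$. A *randomized controller* draws a deterministic one at random, independently of the drift. All dependences are assumed measurable. □

Thus a controller may use the whole history of $x$ and $\dot x$, with unlimited memory and computation. It cannot evaluate $f$ at states that are neither visited nor recorded. The controller of [4] uses only this information. A closed loop that ceases to exist in finite time is assigned infinite cost. Our lower bounds on cost cover such laws too, by switching the input off at breakdown or when its energy reaches a sufficiently large level.

Our goal is to determine

$$
\mathcal R(k,\kappa)=\sup_{\substack{\text{problems with}\\ \text{deficiency}\,\le k}}\ \ \inf_{\text{controllers}}\ \ \sup_{\text{compatible } f}\ \frac{\mathbb E\,J}{V^*(x_0)} .
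$$

## 4. Hybrid Critic Dynamics with Incomplete Data

The controller stores a set $S$ of weights and a current weight $\theta\in S$. Initially, $S$ consists of the solutions of (4) in $\Theta$, and $\theta$ minimizes $V_\theta(x_0)$ over $S$. Given $\sigma\in(0,1)$, the controller applies $u=u_\theta(x)$ and holds $(\theta,S)$ constant until $H_\theta(x)\ge\sigma Q(x)$. It then jumps according to

$$
S^+=\{\theta'\in S:H_{\theta'}(x)=0\},\qquad \theta^+\in\arg\min_{\theta'\in S^+}V_{\theta'}(x), \tag{5}
$$

with ties broken by a fixed rule. The residuals are available because $f(x)=\dot x-g(x)u$. We make no claim that (5) can be computed efficiently.

**Theorem 1.** *Suppose that Assumption 1 holds and that the data have deficiency $k$. Let $D=k(k+3)/2$ and $\lambda=(1-\sigma)\lambda_{\min}(\Pi_x)/\kappa$. Then the closed-loop solution exists for all time, jumps at most $D$ times, and satisfies*

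$$
J\le\frac{\kappa^{D}}{1-\sigma}V^*(x_0),\qquad |x(t)|^2\le\kappa^{D+1}e^{-\lambda t}|x_0|^2 .
$$

*If $k=0$, the controller is exactly optimal.* □

The exponent is quadratic because a measurement without an expert action gives a quadratic equation for $\theta^*$. Since $k$ generic equations already leave finitely many candidates, this count might seem wasteful. The next section shows that it is asymptotically exact.

## 5. Lower Bounds for Arbitrary Controllers

Throughout this section, the input is scalar and

$$
Q(x)=|x|^2,\qquad R(u)=u^2,\qquad \phi(x)=(x_1^2,\dots,x_n^2),\qquad \Theta=[1,\kappa]^n. \tag{6}
$$

For an absolute constant $C$, fixed in Appendix C, define

$$
B(k,\kappa)=\frac1{k^2}\max\left\{\kappa^{\,k^2/2-Ck^{11/6}},\ \Big(\frac{\kappa+1}{2}\Big)^{\lfloor (k-3)^2/4\rfloor-1}\right\}.
$$

Our main result allows the demonstrations to be recorded anywhere.

**Theorem 2.** *Let $\kappa>1$ and $7\le k\le n$, and fix any $n-k$ states in $\mathbb R^n$. There exist $x_0$, a smooth compactly supported $g$, and a family of smooth, globally Lipschitz drifts with the following properties. Every member satisfies Assumption 1 for (6), and all members give the same demonstrations at the chosen states. For every controller, possibly randomized, some member satisfies*

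$$
\mathbb E\,J\ \ge\ \mathbb E\sup_{t\ge0}V^*(x(t))\ \ge\ B(k,\kappa)\,V^*(x_0). \tag{7}
$$

□

Taking $n=k$ in Theorem 2 and letting $\sigma\to0$ in Theorem 1 determines the growth of the minimax ratio.

**Corollary 1.** *For $k\ge7$ and $\kappa>1$, we have $B(k,\kappa)\le\mathcal R(k,\kappa)\le\kappa^{k(k+3)/2}$. Hence, for every fixed $\kappa>1$,*

$$
\lim_{k\to\infty}\frac{\log\mathcal R(k,\kappa)}{k^2}=\frac12\log\kappa .
$$

□

Ochoa and Poveda stress that their records must be generated by the optimal input. The next result shows that this feature can account for the entire gap.

**Theorem 3.** *Let $\kappa>1$ and $7\le k\le n$. There exist $x_0$, $g$, $n$ recorded states, and a family of drifts satisfying Assumption 1 for (6), with the regularity of Theorem 2, such that:*

1. *For every member, the demonstrations at these states have $\Lambda\succ0$. Given them, the controller of Section 4 is exactly optimal.*
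2. *If the expert actions at $k$ specified states are withheld, while $f$ is still revealed at all $n$ states, then every controller satisfies (7) for some member.* □

**Remark 1.** Inequality (7) gives $\mathbb E\sup_t|x(t)|^2\ge B(k,\kappa)|x_0|^2/\kappa$. Any stability estimate that is uniform over compatible drifts must therefore allow a state overshoot of $\kappa^{(1/4-o(1))k^2}$, which Theorem 1 matches. The critic has no approximation error in these examples, so the obstruction also applies to classes that allow such errors.

### 5.1. Plants Built from Codes

Let $\Sigma$ be the union of finitely many disjoint finite alphabets $\Sigma_r$, and let $d=|\Sigma|$. Give the alphabets weights $\pi_r>0$ with sum one. A *word* is a set containing one symbol from each alphabet.

**Definition 2.** A set $\mathcal C$ of $L\ge2$ words, called *codewords*, is a *pair code with overlap* $\vartheta\in(0,1)$ if:

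- **(C1)** every word outside $\mathcal C$ contains two symbols that occur together in no codeword;
- **(C2)** every codeword contains two symbols that occur together in no other codeword;
- **(C3)** any two distinct codewords agree on alphabets of total weight at most $\vartheta$. □

For $n\ge d+3$, label the coordinates of $x$ as $x_\nu$ for $\nu\in\Sigma$, three coordinates $x_h,x_s,x_y$, and a remainder $x'$. Each codeword $c$ defines a candidate value function

$$
V_c(x)=x^\top P_cx=\kappa|x|^2-(\kappa-1)\sum_{\nu\in c}x_\nu^2,
$$

whose weights lie in $\Theta$. Let $U=\{x: x_h>0,\ x_\nu>0\text{ for all }\nu\in\Sigma\}$.

**Proposition 1.** *Let $\mathcal C$ be a pair code, $\gamma=\kappa-(\kappa-1)\vartheta$, and $\epsilon\in(0,1)$. There exist $x_0$, a smooth compactly supported $g$, and a random smooth, globally Lipschitz drift satisfying Assumption 1 with $V^*\in\{V_c:c\in\mathcal C\}$, such that every controller satisfies*

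$$
\mathbb P\Big[\sup_{t\ge0}V^*(x(t))\ge(1-\epsilon)\gamma^jV^*(x_0)\Big]\ge(1-\epsilon)\Big(1-\frac jL\Big),\qquad 0\le j<L. \tag{8}
$$

*Moreover, one may prescribe common values $f(\hat x)=\hat f$ and $g(\hat x)=\hat g$ at finitely many nonzero states $\hat x\notin U\cap\{x'=0\}$, provided that*

$$
2\hat x^\top P_c\hat f+|\hat x|^2=(\hat g^\top P_c\hat x)^2\qquad\text{for all }c\in\mathcal C. \tag{9}
$$

□

The plant forces the controller to concentrate $|x|^2$ on one coordinate from each alphabet, which amounts to guessing a word. The measured drift reveals only whether this guess is the true codeword. By the time a codeword is tested, every other candidate has a value almost $\gamma$ times larger, and the input cannot undo this growth.

## 6. Example

Take $\kappa=3$ and $n=k=23$. Use two alphabets of ten symbols, each with weight $1/2$, and let all $100$ words be codewords. The unknown value function is

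$$
V^*(x)=3|x|^2-2x_i^2-2x_j^2,\qquad 1\le i\le10<j\le20,
$$

and $\gamma=2$. For the records used in Theorem 3, the informative expert actions are twenty numbers, each equal to $+1$ or $-1$.

With these signs, the plant can be controlled optimally from time zero. Without them, (8) shows that every deterministic controller pays at least $(1-\epsilon)2^{99}$ times the optimal cost on some plant of the family. Every randomized controller pays at least $(1-\epsilon)2^{50}$ times the optimum with probability at least $(1-\epsilon)/2$ on some plant. Thus the large cost is not confined to rare events.

## 7. Conclusions

For an exactly parameterized critic, a rank deficiency $k$ in the demonstrations does not prevent exponential regulation, but its minimax price is $\kappa^{(1/2+o(1))k^2}$. Avoiding this price requires more information about the plant. We have not determined the price when the state dimension is fixed, or when the plant obeys a prescribed Lipschitz bound.

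## Appendix A. Proof of Theorem 1

The set $S$ is always compact and contains $\theta^*$, so (5) is well defined. The origin is an equilibrium of each locally Lipschitz field $f+gu_\theta$. It is therefore not reached in finite time, and $H_\theta(x)\ge\sigma Q(x)>0$ at each jump.

The solutions of (4) form a $k$-dimensional affine space. A jump at $x$ defines the polynomial $\theta'\mapsto H_{\theta'}(x)$ on this space. It has degree at most two and vanishes at $\theta^*$. It is nonzero at the current weight, where the polynomials from all earlier jumps vanish. These polynomials are thus linearly independent, and there are at most $\binom{k+2}2-1=D$ of them.

During flows, (2) gives

$$
\dot V_\theta\le-(1-\sigma)Q(x)-R(u)\le-\lambda V_\theta .
$$

At jumps, $V_{\theta^+}(x)\le\kappa|x|^2\le\kappa V_\theta(x)$. Initially, $V_\theta(x_0)\le V^*(x_0)\le\kappa|x_0|^2$. This proves the state bound, and hence global existence. Finally, $V_\theta+(1-\sigma)\int_0^t(Q+R)$ does not increase during flows and grows by at most a factor $\kappa$ at each jump. This proves the cost bound. If $k=0$, then $S=\{\theta^*\}$. ∎

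## Appendix B. Proof of Proposition 1

### B.1. An Auxiliary Game

A *position* is a pair $(M,z)\in\mathbb R\times\mathbb R^\Sigma$. Up to small offsets, $M$ will represent $|x|^2$ and $z_\nu$ will represent $x_\nu^2$. Define

$$
m_r=\sum_{\nu\in\Sigma_r}z_\nu,\qquad h=M-\sum_rm_r,\qquad v_c=\kappa M-(\kappa-1)\sum_{\nu\in c}z_\nu .
$$

The game starts at $(1/\kappa,0)$, where all $v_c=1$. The plant has two kinds of moves.

- A *deposit* of $\Delta>0$ in $\Sigma_r$ adds $\Delta$ to every $z_\nu$ with $\nu\in\Sigma_r$, and adds $\Delta(1-1/\kappa)$ to $M$. It changes no $v_c$.
- A *duel* names distinct symbols $\nu,\nu'$ and stakes $\mu\in(0,z_\nu]$, $\mu'\in(0,z_{\nu'}]$. The controller replies by lowering $z_\nu$ by $\alpha\in[0,\mu]$ and $z_{\nu'}$ by $\beta\in[0,\mu']$, where $\alpha=\mu$ or $\beta=\mu'$. It decreases no $v_c$.

A duel *exposes* the codewords that contain both of its symbols. Let $\ell(c)$ be the value of $v_c$ just before $c$ is first exposed, or at the end of the game if it never is.

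**Lemma 1.** *Let $\eta>0$ and $1<\gamma'<\gamma$. There are an integer $K$ and a strategy of at most $K$ moves such that, whatever the replies:*

1. *every position has $z\ge0$ and $h\ge-\eta$;*
2. *for $0\le j<L$, at least $L-j$ codewords have $\ell(c)\ge(\gamma')^j$.*

*Proof.* Choose $0<\epsilon_0\le\frac12\min_r\pi_r$ with $\gamma\ge\gamma'(1+(\kappa-1)\epsilon_0)$.

Given amounts $0\le\mu_\nu\le z_\nu$ within one alphabet, a *tournament* proceeds as follows. While two amounts are positive, it plays a duel with these stakes and reduces the amounts by the reply. After fewer than $d$ duels, at most one amount is positive. No codeword is exposed, because a word has only one symbol in each alphabet.

The strategy consists of rounds. Each round starts and ends with

$$
m_r\le\pi_rM\ \text{ for all }r,\qquad h\ge\epsilon_0M, \tag{10}
$$

which holds initially. A round has three steps.

*Step 1.* Let $h_0$ be the value of $h$ at the start of the round, and put $M^+=M+(\kappa-1)h_0$. The numbers $\pi_rM^+-m_r$ are positive and sum to $\kappa h_0$. Split each of them into the least possible number of portions $\Delta\le\eta/d$. Deposit each portion in its alphabet, and follow the deposit by a tournament with all amounts equal to $\Delta$.

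A deposit lowers $h$ by at most $\eta$, and duels do not lower $h$. Together, a deposit and its tournament raise $m_r$ by at most $\Delta$ and lower $h$ by at most $\Delta/\kappa$. Hence $h\ge0$ between portions, and $h\ge-\eta$ throughout. At the end, $M=M^+$ and $m_r\le\pi_rM$.

*Step 2.* In each alphabet, play a tournament with amounts $\mu_\nu=z_\nu$. At most one symbol per alphabet now has $z_\nu>0$.

*Step 3.* If $h\ge\epsilon_0M$, end the round. Otherwise, the identity $h=\sum_r(\pi_rM-m_r)$ gives $m_r\ge\pi_rM-h\ge\epsilon_0M$ for every $r$. The symbols with $z_\nu>0$ therefore form a word. Play a duel, with full stakes, on the pair supplied by (C1) or (C2). One of its coordinates becomes zero, which restores (10).

Each round multiplies $M$ by a factor in $[1+(\kappa-1)\epsilon_0,\kappa]$. Stop after the first round with $M\ge(\gamma')^L$. The numbers of rounds, portions and duels are bounded independently of the replies. This gives $K$ and the first claim.

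A codeword $c$ can be exposed only in Step 3, when it is the word formed there. That duel exposes no other codeword. Just before it, (C3) gives

$$
v_c=M+(\kappa-1)h\le(1+(\kappa-1)\epsilon_0)M,\qquad v_{c'}\ge\gamma M\ge\gamma'v_c\quad(c'\ne c).
$$

List the exposed codewords as $c_0,c_1,\dots$ in order of first exposure. Since values never decrease, $\ell(c_j)\ge(\gamma')^j$. A codeword that is never exposed ends with $v_c\ge M\ge(\gamma')^L$. The second claim follows. ∎

### B.2. A Smooth Realization of a Duel

Consider a duel from $\bar z$. Let

$$
\mathcal B=\{\bar z-\alpha e_\nu-\beta e_{\nu'}:\ \alpha\in[0,\mu],\ \beta\in[0,\mu']\},
$$

and let $\mathcal E\subset\mathcal B$ be the compact set of outcomes of legal replies. Put $\kappa_0=(\kappa-1)/4$.

**Lemma 2.** *For each $\tau>0$ there are $\varrho>0$ and smooth bounded fields $a(s,z),b(s,z)$, vanishing for $s\notin\operatorname{supp}\zeta$, such that:*

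1. *every codeword $c$ not exposed by the duel satisfies $-\sum_{i\in c}b_i=\kappa_0\big(\sum_{i\in c}a_i\big)^2$;*
2. *for every integrable input $u$, each solution of $dz/ds=b+au$ with $\|z(0)-\bar z\|\le\varrho$ stays within $\tau$ of $\mathcal B$ on $[0,1]$, and $z(1)$ is within $\tau$ of $\mathcal E$, in the $\ell_1$ norm.*

*Proof.* Write $\alpha=\bar z_\nu-z_\nu$, $\beta=\bar z_{\nu'}-z_{\nu'}$ and $w=\alpha/\mu-\beta/\mu'$. We confine $(\alpha,\beta)$ to a curve that sweeps across the rectangle as $s$ increases.

For $\delta\in(0,1)$, let $\Gamma(t)=2te^{-\delta/t}$ for $t>0$, and $\Gamma(t)=0$ otherwise. Then $\sqrt\Gamma$ is smooth, $0\le\Gamma'\le2$, and $2t-2\delta\le\Gamma(t)\le2\max\{t,0\}$. Define

$$
F_0(w)=\sqrt{w^2+\delta^2},\qquad F(s,w)=F_0(w)+\Gamma(1-F_0(w))\int_0^s\zeta^2,\qquad W=\frac\alpha\mu+\frac\beta{\mu'}-F(s,w).
$$

We have $|F_w|\le|F_0'|<1$. Hence the partial derivatives $W_\alpha=(1-F_w)/\mu$ and $W_\beta=(1+F_w)/\mu'$ are positive. Set

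$$
\chi=\frac{\zeta(s)\sqrt{\Gamma(1-F_0(w))}}{\sqrt{\kappa_0W_\alpha W_\beta(W_\alpha+W_\beta)}},\qquad A=\chi W_\beta,\qquad A'=-\chi W_\alpha,
$$

$$
a=-Ae_\nu-A'e_{\nu'},\qquad b=-\kappa_0\big(A^2e_\nu+(A')^2e_{\nu'}\big).
$$

These fields are smooth, compactly supported functions of $(s,w)$. The first claim holds because $c$ contains at most one of $\nu,\nu'$.

Along any solution,

$$
\frac{dW}{ds}=-F_s+\kappa_0\big(W_\alpha A^2+W_\beta(A')^2\big)+\big(W_\alpha A+W_\beta A'\big)u=0 .
$$

Take $\varrho=\delta\min\{\mu,\mu'\}$. Then $|w(0)|\le\delta$ and $|W|\le3\delta$. The fields vanish for $|w|\ge1$, so uniqueness of solutions gives $|w(s)|<1$. For $|w|\le1$, the bounds on $\Gamma$ yield

$$
|w|\le F(s,w)\le2-|w|+\delta,\qquad F(1,w)\ge2-|w|-3\delta .
$$

The smaller and larger of $\alpha/\mu$ and $\beta/\mu'$ are $(F+W\mp|w|)/2$. Both thus remain in $[-2\delta,1+2\delta]$, and the larger is at least $1-3\delta$ at $s=1$. The other coordinates of $z$ are constant. A sufficiently small $\delta$ gives the second claim. ∎

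### B.3. A Smooth Realization of the Strategy

Choose $\gamma'\in(1,\gamma)$ and $\eta>0$ with

$$
(\gamma'/\gamma)^L\ge(1-\epsilon)\big(1+\kappa(2d+5)\eta\big), \tag{11}
$$

and take the strategy of Lemma 1.

**A finite tree.** By backward induction, we assign a radius in $(0,\eta]$ and finitely many children to each history of this strategy.

- A terminal history has radius $\eta$.
- A history followed by a deposit has one child and inherits its radius.
- For a history followed by a duel, every outcome in $\mathcal E$ already has a radius. By compactness, choose finitely many outcomes $o_i$, with radii $\varrho_i$, whose open $\ell_1$ balls of radii $\varrho_i/4$ cover $\mathcal E$. These are the children. Apply Lemma 2 with $\tau=\min_i\varrho_i/4$, and assign the radius $\min\{\varrho,\eta\}$.

The descendants of the empty history form a finite tree. Assign to each node $\mathfrak n$ a nondegenerate closed interval $I_{\mathfrak n}$ with midpoint $y_{\mathfrak n}$. The root receives $[-1,1]$, and the children of a node receive disjoint subintervals of its interval.

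**Selecting a child.** At a deposit node, let $Y_{\mathfrak n}(z)$ be the midpoint of its child. At a duel node, let $Y^0(z)$ be the midpoint of the first child $i$ with $\|z-o_i\|\le3\varrho_i/4$, or $y_{\mathfrak n}$ if there is none.

The step function $Y^0$ is locally constant off finitely many $\ell_1$ spheres. Mollification therefore gives a smooth $\tilde Y$, with values in $I_{\mathfrak n}$, that differs from $Y^0$ on a set of arbitrarily small volume. Make this volume at most $\epsilon/K$ times that of the $\ell_1$ ball of radius $\tau$. Put

$$
Y_{\mathfrak n}(z)=\tilde Y(z+\xi_{\mathfrak n}),
$$

where the shifts $\xi_{\mathfrak n}$ are independent and uniform on their respective balls of radius $\tau$.

Fix $z$ within $\tau$ of $\mathcal E$. Then $z+\xi_{\mathfrak n}$ is within $2\tau+\varrho_i/4\le3\varrho_i/4$ of some $o_i$. Consequently, except with probability $\epsilon/K$, the value $Y_{\mathfrak n}(z)$ is the midpoint of a child $i$ for which

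$$
\|z-o_i\|\le3\varrho_i/4+\tau\le\varrho_i. \tag{12}
$$

We call the exceptional event a *failure*.

**The vector fields.** We define a drift $\bar f$ and an input field $\bar g$ in the variables $(M,z,s,y)$. The clock $s$ has unit speed and is unaffected by the input. The *cell* of a nonterminal node $\mathfrak n$ of depth $i$ is $\{2i\le s\le2i+2,\ y\in I_{\mathfrak n}\}$. On this cell:

- For $s\le2i+1$, the variable $y$ is constant and the move is executed. In a deposit, the velocity of $(M,z)$ is $\zeta(s-2i)^2$ times the prescribed increment. In a duel, $M$ is constant and $z$ follows the fields of Lemma 2 with clock $s-2i$.
- For $s\ge2i+1$, the pair $(M,z)$ is constant and $dy/ds=\zeta(s-2i-1)^2\,(Y_{\mathfrak n}(z)-y_{\mathfrak n})$.

The second phase carries $y$ from $y_{\mathfrak n}$ to $Y_{\mathfrak n}(z)$ without leaving $I_{\mathfrak n}$. All components other than the clock vanish near integer values of $s$, and intervals at the same depth are disjoint. Cutoffs in $y$ thus extend the prescriptions to smooth fields. Only $\bar f$ depends on the shifts, and neither field depends on $M$.

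Deposits preserve every $v_c$, and $v_c$ does not depend on $s$ or $y$. Together with the first claim of Lemma 2, this gives

$$
\nabla v_c^\top\bar f=\tfrac14\big(\nabla v_c^\top\bar g\big)^2 \tag{13}
$$

on the cell of every node whose move does not expose $c$.

### B.4. Construction of the Plants

Choose $\varsigma>0$ with $\varsigma^2(4K^2+1)\le\eta$. On $U$, use the smooth coordinates

$$
M=|x|^2-(2d+5)\eta,\qquad z_\nu=x_\nu^2-2\eta,\qquad s=x_s/\varsigma,\qquad y=x_y/\varsigma,\qquad x'.
$$

In these coordinates, $x_h^2=h+5\eta-\varsigma^2(s^2+y^2)-|x'|^2$. Let $\bar M$ be the largest value of $M$ in the tree. The conditions

$$
z_\nu\ge-\eta,\quad h\ge-3\eta,\quad M\le\bar M,\quad 0\le s\le2K,\quad |y|\le1,\quad x'=0
$$

define a compact set $\mathcal K\subset U$, since they force $x_\nu^2\ge\eta$ and $x_h^2\ge\eta$. Let $x_0$ be the point with $M=1/\kappa$ and $(z,s,y,x')=0$. The difference $V_c-v_c$ is constant, with

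$$
5\kappa\eta\le V_c-v_c\le\kappa(2d+5)\eta. \tag{14}
$$

For $\Omega>0$, define near $\mathcal K$

$$
f_0=\Omega\bar f-\frac{|x|^2}{\kappa}\frac{\partial}{\partial M},\qquad g=\sqrt\Omega\,\bar g .
$$

With $s$ as time, $(z,y)$ obeys the equations of Section B.3 with input $u/\sqrt\Omega$. The additional term only lowers $M$. Fix $\Omega$ so large that

$$
\frac{2K}{\Omega}\cdot\frac{\bar M+(2d+5)\eta}{\kappa}\le\eta .
$$

The total loss in $M$ while the tree is traversed is then at most $\eta$.

Extend $f_0$ and $g$ to smooth fields with compact support in $\mathbb R^n\setminus\{0\}$, using cutoffs that do not depend on the shifts. The states $\hat x$ of the proposition lie outside $\mathcal K$. Bump functions therefore let us impose $f_0(\hat x)=\hat f$ and $g(\hat x)=\hat g$ without changing the fields near $\mathcal K$. For each codeword, put

$$
\mathcal H_c(x)=2x^\top P_cf_0(x)+|x|^2-\big(g(x)^\top P_cx\big)^2,\qquad f_c(x)=f_0(x)-\frac{\mathcal H_c(x)}{2|x|^2}P_c^{-1}x,
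$$

with $f_c(0)=0$. Near the origin and outside a compact set, $f_c(x)=-\frac12P_c^{-1}x$. Thus $f_c$ is smooth and globally Lipschitz. By substitution,

$$
2x^\top P_cf_c(x)+|x|^2-\big(g(x)^\top P_cx\big)^2=0\qquad\text{for all }x,
$$

so Assumption 1 holds with $V^*=V_c$.

We have $f_c=f_0$ wherever $\mathcal H_c=0$. By (9), this includes the prescribed states. By (13), and since $\partial V_c/\partial M=\kappa$, it also gives

$$
f_c=f_0\quad\text{on the part of }\mathcal K\text{ in any cell whose move does not expose }c. \tag{15}
$$

The random drift of the proposition is $f_c$, where $c$ is uniform on $\mathcal C$ and independent of the shifts.

### B.5. Closed-Loop Analysis

Fix a deterministic controller. We follow its trajectories under all the drifts $f_c$ simultaneously. Say that a node $\mathfrak n$ of depth $i$ is *reached* if the following hold:

- some codewords have not been exposed on the path to $\mathfrak n$;
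- all of them produce the same trajectory up to $s=2i$, and it lies in $\mathcal K$ and in the cells along this path;
- at $s=2i$, we have $y=y_{\mathfrak n}$, and $z$ is within the radius of $\mathfrak n$ of its value in the game.

The root is reached. Suppose that a nonterminal node $\mathfrak n$ is reached, and that some codeword $c$ remains unexposed after its move. Consider the solution of $\dot x=f_0+gu$ through its cell, under any input. The vector $z$ stays within $\eta$ of the deposit segment or of the rectangle $\mathcal B$. On those sets, $z\ge0$ and $h\ge-\eta$ by Lemma 1. Also, $M$ is below its game value by at most $\eta$. The solution therefore remains in $\mathcal K$. By (15) and uniqueness, it is the solution for $f_c$.

Every other codeword that remains unexposed has the same drift along this trajectory. By causality, it produces the same input and trajectory up to $s=2i+2$. Changing the shifts at depths at least $i$ does not change the drift on $\mathcal K\cap\{s\le2i+1\}$. By causality again, the node $\mathfrak n$ and the state at $s=2i+1$ depend only on the shifts at smaller depths. At a duel node, Lemma 2 and (12) now show that a child is reached, except with conditional probability $\epsilon/K$. At a deposit node, the child is always reached.

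Hence, with probability at least $1-\epsilon$ over the shifts, no failure occurs. The process then continues until the game ends or a move exposes the last codeword. In the latter case, complete the play by arbitrary replies, which does not affect any $\ell(c)$.

For each $c$, the plant $f_c$ thus arrives at the node at which $\ell(c)$ is evaluated. There, $M$ and $z$ differ from their game values by at most $\eta$ each. Using (14),

$$
\sup_tV_c(x(t))\ge\ell(c)-\kappa\eta-(\kappa-1)\eta+5\kappa\eta\ge\ell(c),\qquad V_c(x_0)\le1+\kappa(2d+5)\eta .
$$

Lemma 1 and (11) give (8), because $c$ is uniform and independent of the shifts. The distribution of the plant does not depend on the controller. Conditioning on the controller's randomness therefore extends (8) to randomized controllers. ∎

## Appendix C. Proofs of Theorems 2 and 3

### C.1. Two Pair Codes

**Lemma 3.** *There is an absolute constant $C$ such that, for all $k\ge7$ and $\kappa>1$, some pair code satisfies $d+3\le k$, $L\le k^2/2$ and $\gamma^{L-1}\ge k^2B(k,\kappa)$.*

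*Proof.* First take two alphabets of sizes $\lfloor(k-3)/2\rfloor$ and $\lceil(k-3)/2\rceil$, each with weight $1/2$, and let every word be a codeword. This is a pair code with $\vartheta=1/2$, $\gamma=(\kappa+1)/2$ and $L=\lfloor(k-3)^2/4\rfloor$. It gives the second term of $B$.

For the first term, we may assume that $k$ exceeds an absolute constant. Indeed, a large $C$ makes its exponent negative for the remaining $k$. By Bertrand's postulate, choose a prime $p\in[k^{1/6},2k^{1/6}]$, and put $q=\lfloor(k-p^5)/p\rfloor$. For large $k$, we have $p\ge7$ and $1\le q\le p^5$. Choose a set $\mathcal P$ of $q$ polynomials of degree at most four over $\mathbb F_p$. We use two kinds of alphabets:

- For each $i\in\{1,\dots,p\}$, a *block alphabet* is a copy of $\mathcal P\cup\{\bot\}$, with weight $1/p^2$.
- For each $r\in\mathbb F_p$, a *check alphabet* is a copy of $\{(i,j,a,b):1\le i<j\le p,\ a,b\in\mathbb F_p\}$, with weight $(1-1/p)/p$.

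There is one codeword for each choice of $i<j$ and $F,G\in\mathcal P$. It has $F$ in block $i$, $G$ in block $j$, and $\bot$ in the other blocks. Its symbol in check alphabet $r$ is $(i,j,F(r),G(r))$.

To verify (C1), suppose that every two symbols of a word occur in a common codeword. One of its check symbols names a pair $i<j$. Compatibility with this symbol forces the block symbols to differ from $\bot$ exactly at $i$ and $j$. Call them $F$ and $G$. Compatibility with $F$ and with $G$ then forces each check symbol to be $(i,j,F(r),G(r))$. The word is therefore a codeword.

The two block symbols other than $\bot$ determine a codeword, which gives (C2). Distinct polynomials in $\mathcal P$ agree at no more than four points, so distinct codewords share at most four check symbols. The blocks have total weight $1/p$. Hence (C3) holds with $\vartheta=5/p$.

Finally,

$$
d+3\le p(q+1)+\tfrac12p^5+3\le k,\qquad L=\tfrac12(pq)^2\big(1-\tfrac1p\big)=\tfrac12k^2\big(1-O(k^{-1/6})\big),
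$$

and $L\le k^2/2$. The weighted arithmetic-geometric mean inequality gives $\gamma=(1-\vartheta)\kappa+\vartheta\ge\kappa^{1-\vartheta}$. Since $(1-\vartheta)(L-1)\ge k^2/2-Ck^{11/6}$ for an absolute $C$, this code gives the first term of $B$. Use whichever code gives the larger bound. ∎

Apply Proposition 1 to this code with $\epsilon=1/4$ and $j=L-1$. Averaged over the random plant, the ratio $\mathbb E\sup_tV^*(x(t))/V^*(x_0)$ is at least

$$
\frac9{16}\,\frac{\gamma^{L-1}}{L}>B(k,\kappa).
$$

Together with (3), this gives (7) for some member of the family. It remains to choose the records.

### C.2. The Records for Theorem 2

For each distinct nonzero recorded state $\hat x$, choose an index $i$ with $\hat x_i\ne0$. At least $k$ indices are never chosen. Use $d+3$ of them for $\Sigma$ and $h,s,y$, so that all chosen indices belong to $x'$. Every nonzero recorded state then lies outside $\{x'=0\}$. Prescribe

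$$
\hat g=0,\qquad \hat f=-\frac{|\hat x|^2}{2\kappa\hat x_i}e_i .
$$

Condition (9) holds because $P_ce_i=\kappa e_i$. The demonstration is $(\hat x,\hat f,0)$ for every plant. A demonstration at the origin is $(0,0,0)$. This proves Theorem 2. ∎

### C.3. The Records for Theorem 3

For each $\nu\in\Sigma$, prescribe

$$
\hat x=e_\nu-e_h,\qquad \hat g=e_\nu+\frac{\kappa+1}{2\kappa}e_h,\qquad \hat f=\frac{8-(\kappa-1)^2}{8\kappa}e_h .
$$

Then $\hat g^\top P_c\hat x=\pm(\kappa-1)/2$ and $2\hat x^\top P_c\hat f+|\hat x|^2=(\kappa-1)^2/4$, so (9) holds. The expert action is $u^*(\hat x)=\mp(\kappa-1)/2\ne0$. The regressor in (4) is $2u^*(\hat x)e_\nu$ plus a multiple of $e_h$.

For each index $i\notin\Sigma$, including $h$, prescribe $\hat x=-e_i$, $\hat g=0$ and $\hat f=e_i/(2\kappa)$. Again (9) holds. The expert action is zero, and the regressor is $-e_i/\kappa$.

None of these $n$ states lies in $U$. For every codeword, their regressors span $\mathbb R^n$. Hence $\Lambda\succ0$, and Theorem 1 gives the first claim. Now withhold the actions at any $k$ states that include the $d$ states indexed by $\Sigma$. The remaining information is the same for all plants in the family, so Section C.1 gives (7). ∎
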